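# Soft-greedy policy iteration and non-optimality: A short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-greedy policy iteration is a common remedy for policy oscillation in approximate dynamic programming. Wagner (2013) showed that the remedy has a cost: with an unbiased critic and non-vanishing temperature, a fixed point cannot lie at or arbitrarily near an optimal policy unless that policy is uniform or, for unbounded returns, semi-uniform. We derive all three parts of this result from one identity, which expresses the critic at a fixed point through the log-probabilities of the policy. The identity replaces both technical lemmas of the original proof and its calculus of infinitesimals. A short sign argument supplies a boundedness step that was previously only asserted. It also removes the smoothness assumption for discounted problems with bounded rewards. Finally, a three-action example shows that unbiasedness must refer to the gradient given by the critic, since unbiased regression targets alone do not suffice.

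## 1 Introduction

We consider reinforcement learning methods that alternate between fitting a linear value function to the current policy and acting according to a Gibbs distribution over the fitted values. Such methods converge when the policy is soft enough [7, 9], which raises the question of what they converge to. The non-optimality result of Wagner [14, Theorems 2 and 3] says that, apart from degenerate cases, the limit is never an optimum.

The only proof of this result that we know is in the extended version of [14]. It rests on two invariance lemmas. The first characterizes the parameter translations that preserve a Gibbs policy. The second, which carries most of the work, characterizes the distributions that are almost unchanged by every finite decrease in temperature. It does so by comparing the growth rates of the terms of the partition function.

Neither lemma is needed. At a fixed point, the fitted advantage of an action is the temperature times the sum of its log-probability and the entropy of the policy. Wherever the fitted advantage vanishes, the probability is therefore the same for every action.

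The ingredients have precedents. That the critic vanishes at an optimum is Wagner's starting point too. The relation between advantages, log-probabilities and entropy appears in O'Donoghue et al. [8, §3], for entropy-regularized policy gradients. The gap between rest points of Boltzmann learning and Nash equilibria is a familiar analogue in games [5, 6]. Our boundedness lemma is modeled on the uniform boundedness of weighted least squares, due to Dikin (see [13]) and Stewart [11], and its limit-and-sign argument follows Stewart's in spirit. We prove it directly. Cayci et al. [2] obtain a similar bound for a related algorithm by constraining the norm of the critic.

Section 2 fixes the setting and Section 3 derives the identity. Section 4 proves the non-optimality result. Section 5 compares the two proofs and gives the counterexample.

## 2 Background

Consider a Markov decision process with $m<\infty$ actions, finitely or countably many states, and bounded features $\phi(s,a)\in\mathbb R^D$. States that cannot be reached from the initial distribution are discarded. The Gibbs policy $\pi(\theta)$ and its score function $\psi=\nabla_\theta\log\pi$ are

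$$
\pi(a|s)=\frac{e^{\theta^\top\phi(s,a)}}{\sum_b e^{\theta^\top\phi(s,b)}},
\qquad
\psi(s,a)=\phi(s,a)-\sum_b\pi(b|s)\phi(s,b). \tag{1}
$$

The distance $\|\pi-\pi'\|$ is a $p$-norm of the differences in action probabilities. A policy is *semi-uniform* if, in each state, its nonzero probabilities are equal.

**The iteration.** Evaluating a policy produces a vector $\hat w$, which represents either advantages or absolute action values:

$$
\bar Q=\hat w^\top\psi \qquad\text{or}\qquad Q=\hat w^\top\phi. \tag{2}
$$

We use the notation $\bar Q=\hat w^\top\psi$ in both cases. With $\kappa_k\in(0,1]$ and temperatures $\tau_k>0$, soft-greedy optimistic policy iteration is

$$
w_{k+1}=w_k+\kappa_k(\hat w_k-w_k),\qquad \theta_{k+1}=w_{k+1}/\tau_k. \tag{3}
$$

**Unbiased evaluation.** Let $J$ be the expected discounted return, and let $A=Q^\pi-V^\pi$ be the true advantage function. Write

$$
\mathbb E[f]=\sum_{s,a}d(s)\pi(a|s)f(s,a),\qquad d(s)=\sum_t\gamma^t\,\mathbb P(S_t=s).
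$$

For a Gibbs policy, every weight $d(s)\pi(a|s)$ is positive. The policy gradient theorem [12] states that

$$
\nabla_\theta J=\mathbb E[\psi A]. \tag{4}
$$

This is the only external result we use. Theorems 2 and 3 apply equally to other performance criteria, such as average reward, whenever (4) holds with positive summable weights.

We call the evaluation *unbiased* if the critic can replace $A$ in (4):

$$
\nabla_\theta J=\mathbb E[\psi\bar Q]. \tag{5}
$$

Since $\psi$ has mean zero in each state, $\mathbb E[\psi Q]=\mathbb E[\psi\bar Q]$, so this is the same condition for both representations. It says that $\hat w$ is a natural gradient [4, 10], which is the form in which Wagner uses unbiasedness [14, Eq. (16)]. We do not need the Fisher matrix $\mathbb E[\psi\psi^\top]$ to be invertible.

An on-policy least-squares fit to the true values satisfies (5) whenever the components of $\psi$ lie in the span of the regressors, because the residual is then orthogonal to $\psi$. This always holds for advantages. For absolute values, it holds with tabular features, with state aggregation, or with a freely fitted state baseline. Section 5 shows what can happen otherwise.

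**Optima and smoothness.** An *optimum* is a local maximizer of $J$ on the closure of the Gibbs class, in the topology of entrywise convergence. The policy gradient field, written $\nabla_\pi J$ in [14], is the image of the natural gradient in policy space:

$$
g(\pi)(s,a)=\frac{\partial}{\partial\alpha}\,\pi(a|s,\theta+\alpha\hat w)\Big|_{\alpha=0}=\pi(a|s)\,\bar Q(s,a). \tag{6}
$$

It is *smooth* if $\|g(\pi)-g(\pi')\|\to0$ as $\|\pi-\pi'\|\to0$, boundary policies included.

In [14], $g$ vanishes at an optimum by definition. The proof of Theorem 2 verifies this for Gibbs policies. For boundary optima we keep Wagner's convention in Theorem 3, and dispense with it in Corollary 1.

## 3 Fixed points of forgetful natural actor-critic

We first recall Wagner's other result. It is a change of variables, for which we claim no simplification.

**Theorem 1.** *Suppose that $\hat w_k$ is unbiased and depends only on the evaluated policy. Then the natural actor-critic update $\theta_{k+1}=\theta_k+\alpha_k\hat w_k$ is a limiting case of (3).*

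*Proof.* Take a constant temperature $\tau$ and put $\kappa_k=\tau\alpha_k$. Dividing (3) by $\tau$ gives

$$
\theta_{k+1}=\theta_k+\alpha_k(\hat w_k-\tau\theta_k). \tag{7}
$$

Let $\tau\to0$ with $\alpha_k$ fixed. ∎

At a fixed point of (3), we have $\hat w=w=\tau\theta$, whatever the value of $\kappa$. Let

$$
h(s)=-\sum_b\pi(b|s)\log\pi(b|s)\le\log m
$$

be the entropy, with $0\log0=0$. By (1), $\theta^\top\phi$ and $\log\pi$ differ by a function of the state. Subtracting from each its mean under $\pi(\cdot|s)$ gives $\theta^\top\psi=\log\pi+h$. Hence every fixed point satisfies

$$
\boxed{\;\bar Q(s,a)=\tau\,\theta^\top\psi(s,a)=\tau\big(\log\pi(a|s)+h(s)\big).\;} \tag{8}
$$

## 4 Non-optimality of soft-greedy fixed points

Throughout this section, evaluation is unbiased, either representation in (2) may be used, and $\kappa$ is arbitrary.

**Theorem 2.** *If a fixed-point policy is optimal, then it is uniform.*

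*Proof.* At an optimal Gibbs policy, $\nabla_\theta J=0$. By (5), $\mathbb E[\bar Q^2]=\hat w^\top\nabla_\theta J=0$, so $\bar Q=0$. At a fixed point, (8) then gives $\pi(a|s)=e^{-h(s)}$ for every $a$. ∎

We turn to fixed points that approach an optimum, using sequences where [14] uses infinitesimals. Let $\pi_n$ be fixed-point policies at temperatures $\tau_n\ge\tau_{\min}>0$. A subscript $n$ marks the quantities belonging to $\pi_n$.

To include Wagner's regime of unbounded returns ($\gamma\to1$ or $r\to\pm\infty$), we allow the rewards and the discount factor to depend on $n$. Smoothness is then understood uniformly in $n$. Bounded returns imply $|A_n|\le M$ for a constant $M$.

**Lemma 1.** *If returns are bounded and $\|\pi_n-\pi^\star\|\to0$, then $\pi_n=\pi(\theta_n)$ for a bounded sequence $\theta_n$. In particular, $\pi^\star$ is a Gibbs policy and has no zero probabilities.*

*Proof.* Let $N$ be the space of vectors $v$ for which $v^\top\phi(s,a)$ depends only on $s$. Adding such a vector to $\theta$ changes neither (1) nor (8), so we may take $\theta_n\perp N$.

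Suppose that, along a subsequence, $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to v$. Put

$$
u(s,a)=\max_b v^\top\phi(s,b)-v^\top\phi(s,a)\ \ge 0 .
$$

Since $v$ is a unit vector orthogonal to $N$, $u$ is not identically zero. By (4) and (5), the residual $\bar Q_n-A_n$ is orthogonal to $v^\top\psi_n$. It also has mean zero in each state, while $u+v^\top\psi_n$ depends only on the state. Thus

$$
\mathbb E_n\big[u\,(\bar Q_n-A_n)\big]=0. \tag{9}
$$

If $u(s,a)>0$ and $b$ attains the maximum, then $\pi_n(a|s)\le e^{\theta_n^\top(\phi(s,a)-\phi(s,b))}\to0$. So $\pi^\star(a|s)=0$, and hence $\pi_n(a|s)\le\|\pi_n-\pi^\star\|$. For large $n$, (8) therefore gives

$$
\bar Q_n(s,a)\le\tau_n\log\big(m\,\|\pi_n-\pi^\star\|\big)<-M\le A_n(s,a)
$$

at all such pairs simultaneously. The left side of (9) is then negative, a contradiction. So $\theta_n$ is bounded, and $\pi^\star=\pi(\theta^\star)$ for any of its limit points $\theta^\star$. ∎

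**Theorem 3.** *Assume a smooth policy gradient field. Suppose that the fixed-point policies $\pi_n$ and some optimal policies $\pi_n^\star$ converge to the same policy $\pi^\star$. Then $\pi^\star$ is semi-uniform. If returns are bounded, then $\pi^\star$ is uniform.*

*Proof.* Since $g_n(\pi_n^\star)=0$, smoothness gives $g_n(\pi_n)\to0$. By (6) and (8),

$$
\pi_n(a|s)\big(\log\pi_n(a|s)+h_n(s)\big)=g_n(\pi_n)(s,a)/\tau_n\longrightarrow0 .
$$

Since $x\log x$ is continuous on $[0,1]$, each $\pi^\star(a|s)$ is either $0$ or $e^{-h^\star(s)}$, where $h^\star$ is the entropy of $\pi^\star$. This proves the first claim. For bounded returns, Lemma 1 excludes the value $0$. ∎

Taking $\pi_n^\star=\pi^\star$ gives Wagner's formulation: apart from the two stated exceptions, the distance between a fixed point and an optimum cannot be vanishingly small. This completes the proof of his result.

For a single discounted problem, the same steps need no assumption about $g$ at all.

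**Corollary 1.** *Fix a problem with $\gamma<1$ and bounded rewards, and fix $\tau_{\min}>0$. Every non-uniform optimum $\pi^\star$ has positive distance from the set of fixed-point policies with $\tau\ge\tau_{\min}$.*

*Proof.* Otherwise some such policies $\pi_n$ converge to $\pi^\star$. By Lemma 1, we may assume that $\theta_n\to\theta^\star$ and $\pi^\star=\pi(\theta^\star)$, so that $\nabla_\theta J(\theta^\star)=0$. Both $d(s)$ and $\nabla_\theta J$ are continuous in $\theta$, being uniformly convergent discounted series of continuous functions. By (5) and (8),

$$
\mathbb E_n\big[(\log\pi_n+h_n)^2\big]=\theta_n^\top\nabla_\theta J(\theta_n)/\tau_n\longrightarrow0 .
$$

Each weight $d_n(s)\pi_n(a|s)$ has a positive limit. Hence $\log\pi^\star+h^\star=0$ everywhere, and $\pi^\star$ is uniform. ∎

## 5 Common ground and differences

Both proofs combine the fixed-point equation with the vanishing of the gradient at an optimum. They differ in how they recover the policy from these two facts.

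| Step | Extended version of [14] | Here |
|---|---|---|
| An optimal fixed point is uniform | Lemma on translation invariance | Set $\bar Q=0$ in (8) |
| A limiting optimum is semi-uniform | Lemma on approximate invariance under all temperature decreases | Multiply (8) by $\pi$ and take the limit |
| Bounded returns exclude zero probabilities | Asserts that a fit to bounded values stays bounded | Proved in Lemma 1 |

The last step needs an argument because the regression weights degenerate as probabilities approach zero. If one grants the bound $|\bar Q|\le C$, as [14] does, then (8) gives $\pi(a|s)\ge e^{-C/\tau_{\min}}/m$ at once, and Theorem 3 needs no lemma.

It remains to explain why unbiasedness must be read as (5). To pass from advantages to absolute values, [14] observes that the two representations differ by a function of the state. This is true for a given $\hat w$, but the two regressions can return different vectors $\hat w$. The same distinction separates NPG from Q-NPG in Agarwal et al. [1], and it is why the critic of Konda and Tsitsiklis [3] is required to span the score function. For plain regression on arbitrary uncentered features, the conclusions of Theorems 2 and 3 can fail, even with exact targets.

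**Example.** Take a one-step problem with one state, actions $a=0,1,2$, the scalar feature $\phi(a)=a$, and rewards $(5,13,8)$. With $x=e^\theta$,

$$
J=\frac{5+13x+8x^2}{1+x+x^2}=9-\frac{(x-2)^2}{1+x+x^2}.
$$

The unique global optimum in the closure of the Gibbs class is at $\theta^\star=\log2$, where $\pi^\star=(1,2,4)/7$. At this policy, the on-policy least-squares fit of $\hat w\phi$ to the exact action values is

$$
\hat w=\frac{\mathbb E[\phi\,r]}{\mathbb E[\phi^2]}=\frac{90/7}{18/7}=5 .
$$

At temperature $\tau=5/\log2$ we have $\hat w=\tau\theta^\star$. This non-uniform optimum is therefore a fixed point for every $\kappa$.

The non-optimality result thus holds for every critic that yields the true gradient, in either representation, and that requirement cannot be dropped.
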